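# Cutting planes for approximate quasiconvex maximization in fixed dimension: a joint bound in the accuracy and the number of constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the programming problem

$$f(x)\to\max \tag{1.1}$$

subject to

$$x\in L=\{x\mid Ax\le b\},$$

where $L\subset E^n$ $(n\ge2)$ is bounded and has interior points, $A$ has $m$ rows, and $f$ is a continuous quasiconvex function known through its values.

Forgó [1, Theorem 1] combined Tuy's cut [2] with a safeguard and proved that the resulting procedure is finite. Other finite variants, and deeper cuts for special objective functions, were found later (see [3], [4], [5]). The aim of [1] was to do less work than the full description method, which inspects every extreme point. Its theorem, however, does not bound the number of steps.

We study this number for ε optimal solutions, the setting of Remark 5 in Section 2 of [1]. **The dimension $n$ is fixed throughout.** Place the origin centrally in $L$, as in (2.1) below, and choose $0<\delta\le1/2$ so that

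$$f(x)\le f((1-\delta)x)+\varepsilon\qquad(x\in L). \tag{1.2}$$

For a Lipschitz function, δ can be taken proportional to ε.

Two bounds on the number of function values needed are classical. Full description uses $O(m^{\lfloor n/2\rfloor})$ values, by McMullen's upper bound theorem [6]. The approximation theorems of Dudley [7] and of Bronshtein and Ivanov [8] give $O(\delta^{-(n-1)/2})$. Each bound is best possible when the other parameter is unrestricted. The second has been extended from vertices to all faces and flags of the approximating polytope (see [9], [10]). Erickson [11] improved the first under a metric hypothesis, for Delaunay triangulations in $E^3$. We know of no earlier bound for (1.1) with a smaller exponent than the minimum of the two.

Let $m\le\delta^{-\mu}$. We prove the following.

- A cutting plane method, using $n+1$ function values per step, finds an ε optimal solution in $O(\delta^{-n\mu/(2\mu+1)-\eta})$ steps, for every $\eta>0$. No nondegeneracy assumption is needed (Theorem 2).
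- The same bound holds for the number of vertices of a polytope lying between $(1-\delta)L$ and $L$.
- If $2\mu+1$ is an integer dividing $n$, no method based on function values has a smaller exponent, even for convex $f$. If $2\mu+1$ is any integer between $2$ and $n$, the exponent is within $1/2$ of the best one (Theorem 3).

The exponent is smaller than both classical ones whenever $n\ge4$ and $3/4<\mu<(n-1)/2$. For example, with $m=1/\delta$ the classical exponents are $\lfloor n/2\rfloor$ and $(n-1)/2$. Ours is $n/3$, and it is optimal when $3$ divides $n$.

The main work is a weighted form of the upper bound theorem (Theorem 1). Several of our tools are borrowed. Nets of Macbeath regions and the pairing of primal with polar volumes are used in [9], [10], [12]. The row exchanges of Section 2 are those for barycentric spanners [13]. The rescaling of rows in Section 3 is akin to that of Barthe [14] and Forster [15], and the averaging in Lemma 5 is in the spirit of Shearer's inequality [16].

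## 2. A cutting plane method

Below, $*$ denotes transposition and $|\cdot|$ the Euclidean norm. The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line. We use the classical fact that a nonnegative affine function on a convex body in $E^n$ is at most $n+1$ times its value at the centroid.

Let $s_i(x)=b_i-a_i^*x$, with $a_i\ne O$, be the slack of row $i$. Scale the rows and choose the origin so that

$$\max_{x\in L}s_i(x)=1,\qquad s_i(O)\ge\frac1{n+1}\qquad(i=1,\dots,m). \tag{2.1}$$

The centroid is one admissible origin. Put $L_0=(1-\delta)L$. On $L_0$ every slack is at least $\delta/(n+1)$.

Let $x$ be an interior point of $L$, and let $B$ be a set of $n$ rows forming a nonsingular matrix $A_B$. Define

$$\Phi(x,B)=\frac{|\det A_B|}{\prod_{i\in B}s_i(x)},\qquad r_i(x')=\frac{s_i(x')}{s_i(x)},$$

and write each row as $a_l/s_l(x)=\sum_{i\in B}\lambda_{li}\,a_i/s_i(x)$. We call $B$ *dominant* at $x$ if all $|\lambda_{li}|\le2$. In that case

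$$|r_l(x')-1|\le2\sum_{i\in B}|r_i(x')-1|\qquad(l=1,\dots,m). \tag{2.2}$$

If $|\lambda_{li}|>2$, exchanging $i$ for $l$ more than doubles Φ. Such exchanges yield a set $B^0$ that is dominant at $O$. Put $\sigma=1/(6n)$ and $\kappa=\sigma^2/4$.

*Step $k$ $(k=0,1,\dots)$.* Take any $x\in L_k$, and let $B=B^0$.

a) Exchange rows until $B$ is dominant at $x$.

b) For each $i\in B$, minimize $r_i$ over the set

$$\Big\{x'\in L_k\ \Big|\ \sum_{j\in B}r_j(x')\le n+\kappa\Big\}. \tag{2.3}$$

If some minimum is below $1-\sigma$, replace $x$ by the corresponding minimizer and return to a).

c) Otherwise put $x_k=x$ and $B_k=B$. The set (2.3) lies in the simplex

$$S_k=\Big\{x'\ \Big|\ r_i(x')\ge1-\sigma\ \ (i\in B),\quad\sum_{i\in B}r_i(x')\le n+\kappa\Big\}.$$

Evaluate $f$ at its $n+1$ vertices. Obtain $L_{k+1}$ from $L_k$ by adjoining the cut

$$\sum_{i\in B_k}\frac{s_i(x')}{s_i(x_k)}\ge n+\kappa. \tag{2.4}$$

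When $L_\nu=\emptyset$, the procedure stops and returns the best point evaluated. Like the cuts of [1], inequality (2.4) has the form $t^*y\ge1$ in the slacks $y$ of $n$ rows.

**Lemma 1.** Each step needs $O(\log(1/\delta))$ exchanges and linear programs. If the procedure stops, it returns a feasible ε optimal point.

*Proof.* We have $r\le e^{r-1}$ for all $r$, and $r\le e^{r-1-\sigma^2/2}$ for $0\le r\le1-\sigma$. So a replacement in b) has $\prod_{i\in B} r_i\le e^{\kappa-\sigma^2/2}=e^{-\kappa}$, and it multiplies Φ by at least $e^\kappa$.

At the start of a step, $\Phi\ge|\det A_{B^0}|$. Dominance at $O$ and (2.1) give $|\det A_B|\le C|\det A_{B^0}|$ for every $B$. Hence $\Phi\le C\delta^{-n}|\det A_{B^0}|$ throughout, which proves the first assertion.

On $S_k$ we have

$$\sum_{i\in B_k}|r_i-1|\le2n\sigma+\kappa\le\tfrac12, \tag{2.5}$$

so $S_k\subset L$ by (2.2). At termination the simplices cover $L_0$. By quasiconvexity, the value returned is at least $\max_{L_0}f$. Now apply (1.2). ∎

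## 3. Counting extreme points with weights

Let $\mathcal V$ be the set of feasible bases after a sufficiently small generic perturbation of $b$. They are also feasible bases of $L$, and from now on we use the original $b$. The cones spanned by their rows cover $E^n$ and have disjoint interiors.

For $v\in\mathcal V$, let $\bar v$ be its extreme point and $D_v$ the absolute value of its determinant. Order its rows, and denote them and their slacks by $a_{v,j}$ and $s_{v,j}$, where $j\in N=\{1,\dots,n\}$. For a vector $p$ and $J\subset N$, write $p(J)=\sum_{j\in J}p_j$. For nonnegative integer vectors $p,q$, put

$$g_{v,p}(x)=\max_{j\in N}e^{p_j}s_{v,j}(x),\qquad K(v,p)=\{x\in L\mid g_{v,p}(x)\le1\},$$

$$W(v,q)=D_v\,e^{q(N)}\operatorname{vol}K(v,q),\qquad Z(q)=\sum_{v\in\mathcal V}W(v,q).$$

Thus $W(v,q)\in(0,1]$ is the feasible fraction of the box $0\le s_{v,j}\le e^{-q_j}$ $(j\in N)$. If all basic solutions are nondegenerate and all $q_j$ are large, $Z(q)$ is the number of extreme points. Our aim is to bound $Z(q)$ when the $q_j$ are limited.

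For $z\in\operatorname{int}L$ and $x\in L$, define

$$\|h\|_z=\max_i\frac{|a_i^*h|}{s_i(z)},\qquad M(z)=\{h\mid\|h\|_z\le1\},\qquad\rho(x,z)=\max_i\frac{s_i(x)}{s_i(z)}.$$

The set $z+M(z)\subset L$ is the Macbeath region of $z$. Since $L$ is bounded, $\rho\ge1$, and therefore $\|x-z\|_z\le\rho(x,z)$. Two interior points $z,z'$ are called *λ-close* if $\rho(z,z')\le\lambda$ and $\rho(z',z)\le\lambda$.

**Lemma 2.** Let $0<\gamma\le1$, and suppose that no two points of $X\subset\operatorname{int}L$ are $(1+\gamma)$-close. Then the sets $z+\frac\gamma4M(z)$, $z\in X$, are disjoint. At most $(8\lambda^2/\gamma)^n$ points of $X$ are λ-close to a given point $z_0$.

*Proof.* If two of the sets meet, all slack ratios of their centers are at most $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$. If $z$ is λ-close to $z_0$, its set lies in $z_0+2\lambda M(z_0)$ and contains a translate of $\frac{\gamma}{4\lambda}M(z_0)$. Compare volumes. ∎

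Fix a maximal subset of $\operatorname{int}L$ in which no two points are 2-close, and call it the *net*. Assign to every interior point a net point 2-close to it. Let $z(v,p)$ be the net point assigned to the centroid of $K(v,p)$. Since $K(v,O)=L$, the point $z(v,O)$ does not depend on $v$.

**Lemma 3.** For $z=z(v,p)$ and all $x\in L$,

$$g_{v,p}(z)\le2,\qquad\rho(x,z)\le C\max\{1,g_{v,p}(x)\},\qquad\operatorname{vol}K(v,p)\le C\operatorname{vol}M(z). \tag{3.1}$$

*Proof.* The first inequality holds because the centroid lies in $K(v,p)$. Let $G=\max\{1,g_{v,p}(x)\}$. The point $x'=\bar v+(x-\bar v)/G$ lies in $K(v,p)$, so

$$s_i(x)/G\le s_i(x')\le2(n+1)s_i(z)$$

for all $i$. This is the second inequality. It implies $K(v,p)\subset z+CM(z)$, which gives the third. ∎

For each net point $z$, choose by John's theorem a matrix $Q_z$ with $\|Q_zh\|_z\le|h|\le\sqrt n\,\|Q_zh\|_z$. Put $\ell(z)=\log|\det Q_z|$. This differs from $\log\operatorname{vol}M(z)$ by at most $C$. The *scaled rows* of $v$ at $p$ are

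$$w_j(v,p)=e^{p_j}Q_z^*a_{v,j},\qquad z=z(v,p).$$

By (3.1), $|w_j|\le2$. Let $\varphi(J)$ be the logarithm of the $|J|$-dimensional volume of the parallelotope spanned by the $w_j$, $j\in J$, with $\varphi(\emptyset)=0$.

Now fix $\Lambda\ge2$ and an integer vector $q$ with $0\le q_j\le\Lambda$. Put

$$T=\lceil\Lambda^{1/3}\rceil,\qquad\Delta=2nT,\qquad\theta_t=t/T.$$

For each $v$ we raise $p$ from $p^0=O$ towards $q$ in $T$ phases. This process is used only in the proof.

*Phase $t$ $(t=1,\dots,T)$.* At the current $p$, choose a minimizer ξ of

$$\max_{J\subset N}\{\varphi(J)+\xi(J)\}-\theta_t\,\xi(N)\qquad\text{subject to}\qquad O\le\xi\le q-p. \tag{3.2}$$

If $\xi(N)>\Delta$, *move* to $p'=p+\lfloor\xi\rfloor$ and repeat. Otherwise end the phase with $p^t=p$.

Each move increases $p(N)$ by at least $\Delta/2$, so every phase ends. For $t=T$ the function in (3.2) is nonincreasing in each variable, and we choose $\xi=q-p$. Hence

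$$q(N)-p^T(N)\le\Delta. \tag{3.3}$$

**Lemma 4.** (i) For a move from $p$ to $p'$ in phase $t$, there is a family $\mathcal J$ of subsets of $N$ such that

$$g_{v,p'}(x)\le C\Big(\sum_{j\in J}e^{p'_j}s_{v,j}(x)+\rho(x,z(v,p))\Big)\qquad(J\in\mathcal J,\ x\in L). \tag{3.4}$$

The family carries a probability distribution with $\Pr(j\in J)\le\theta_t$ for every $j$.

(ii) Let $0\le t<T$ and $d=p^{t+1}-p^t$. With φ taken at $p^t$, some $J\subset N$ satisfies

$$\varphi(J)\ge-\Delta,\qquad d(J)\ge\theta_t\,d(N)-\Delta.$$

*Proof.* The optimality conditions for (3.2) give a probability distribution on the sets $J$ that attain the maximum at ξ, such that

$$\Pr(j\in J)\le\theta_t\ \text{ if }\xi_j>0,\qquad\Pr(j\in J)\ge\theta_t\ \text{ if }\xi_j<q_j-p_j. \tag{3.5}$$

(i) Let $J$ attain the maximum. For $l\in N$, write

$$e^{\xi_l}w_l=\sum_{j\in J}\lambda_je^{\xi_j}w_j+w,$$

where $w$ is orthogonal to the $w_j$, $j\in J$. Neither exchanging an element of $J$ nor adding one increases $\varphi(J)+\xi(J)$. Hence $|\lambda_j|\le1$ and $|w|\le1$.

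Take the scalar product with $h=Q_z^{-1}(\bar v-x)$, where $z=z(v,p)$. We have $w_j^*h=e^{p_j}s_{v,j}(x)$. Also $|h|\le C\rho(x,z)$, because $\rho(\bar v,z)\le C$. Thus

$$e^{p_l+\xi_l}s_{v,l}(x)\le\sum_{j\in J}e^{p_j+\xi_j}s_{v,j}(x)+C\rho(x,z).$$

By (3.1), a term with $\xi_j=0$ is at most $2\rho(x,z)$. Delete these indices from $J$. The resulting sets satisfy (3.4), and (3.5) gives the required distribution.

(ii) For $t=0$, take $J=\emptyset$. Otherwise use the last ξ of phase $t$, for which $\xi(N)\le\Delta$. The maximum in (3.2) is nonnegative, so every maximizing $J$ has $\varphi(J)\ge-\Delta$. The indices with $\xi_j=q_j-p_j$ contribute at most Δ to $d(N)$. By (3.5), the mean of $d(J)$ is therefore at least $\theta_t(d(N)-\Delta)$. ∎

Choose $v$ at random with probability $W(v,q)/Z(q)$, and let $I_j\in\{1,\dots,m\}$ be the index of its $j$-th row. Put

$$z^t=z(v,p^t),\qquad G_t=(p^t,z^t),\qquad\ell_t=\mathbb E\,\ell(z^t),\qquad y_t=\mathbb E\,[p^t(N)-p^{t-1}(N)].$$

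Then $y_t\ge0$ and $\sum_ty_t\le n\Lambda$. We write $H$ for Shannon entropy with natural logarithms. We use Gibbs' inequality in the form

$$H(X)\le-\mathbb E\log\psi(X)+\log\sum_x\psi(x)\qquad(\psi>0). \tag{3.6}$$

The next three lemmas use, in turn, the number of rows, the volume available in $L$, and the volume available for the normal cones.

**Lemma 5.** There are numbers $\beta_t\ge0$ with $\sum_{t=1}^T\beta_t\le n\log m$ such that

$$H(G_t)\le\sum_{\tau\le t}\theta_\tau\beta_\tau+C\Big(T+\frac{\Lambda\log\Delta}{\Delta}\Big)\qquad(t=0,\dots,T).$$

*Proof.* Partition the ball $|w|\le2$ into boundedly many pieces of diameter at most γ. The number $\gamma>0$ depends only on $n$ and is chosen below.

We keep a record of the process, with a stop symbol at the end of each phase. Each move is recorded by two symbols:

- the first is $(p'-p,\mathcal J)$;
- the second, Ω, consists of $z(v,p')$ and the pieces containing $w_1(v,p'),\dots,w_n(v,p')$.

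Condition on the record preceding some second symbol in phase $t$. This fixes $p$, $p'$, $\mathcal J$ and $z=z(v,p)$. Only bases consistent with this record are considered. Fix $J\in\mathcal J$ and row indices $(i_j)_{j\in J}$. Call a value of Ω *compatible* if, for each $j\in J$, some basis with this value has $I_j=i_j$. These bases may differ for different $j$.

We claim that at most $C$ values are compatible. Take two of them, with net points $z_1$ and $z_2$, and let $v$ be any basis giving the first. For $j\in J$, (3.1) gives $e^{p'_j}s_{i_j}(z_2)\le2$. The affine function $e^{p'_j}(s_{v,j}-s_{i_j})$ is at most $2$ at $z_1$. The two scaled rows lie in the same piece, so between $z_1$ and $z_2$ this function changes by at most $\gamma\sqrt n\,\rho(z_2,z_1)$. Hence

$$e^{p'_j}s_{v,j}(z_2)\le4+\gamma\sqrt n\,\rho(z_2,z_1).$$

For a basis $v'$ giving the second value, we have $g_{v',p}(z_2)\le g_{v',p'}(z_2)\le2$ and $z(v',p)=z$. So $\rho(z_2,z)\le C$. Now (3.1) and (3.4) yield

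$$\rho(z_2,z_1)\le C_1\big(1+\gamma\rho(z_2,z_1)\big),$$

where $C_1$ does not depend on γ. Choose $\gamma=1/(2C_1)$. By symmetry, $z_1$ and $z_2$ are $2C_1$-close. The claim follows from Lemma 2.

Given Ω, draw variables $I'_j$ $(j\in J)$ independently, each with the conditional law of $I_j$. By the claim, $H(\Omega\mid I')\le C$. Therefore

$$H(\Omega)\le C+H(I')-H(I'\mid\Omega)\le C+\sum_{j\in J}\big[H(I_j)-H(I_j\mid\Omega)\big].$$

The brackets are nonnegative. Averaging over $J$ as in Lemma 4(i) gives

$$H(\Omega)\le C+\theta_t\sum_{j\in N}\big[H(I_j)-H(I_j\mid\Omega)\big]. \tag{3.7}$$

Next consider a first symbol with increment $d=p'-p$, treating a stop symbol as $d=O$. Apply (3.6) with $\psi=\prod_j(2+d_j)^{-2}$. The conditional entropy of the symbol is at most the mean of $C\log(2+d(N))$.

In any run there are $T$ stops. The numbers $d(N)$ belonging to moves are each at least $\Delta/2$, and their sum is at most $n\Lambda$. So these terms, together with the constants in (3.7), add up to at most $C(T+\Lambda\log\Delta/\Delta)$.

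Let $R_t$ be the record through phase $t$, with $R_0$ empty, and put

$$\beta_t=\sum_{j\in N}\big[H(I_j\mid R_{t-1})-H(I_j\mid R_t)\big].$$

These numbers are nonnegative, and their sum is at most $n\log m$. Apply the chain rule to $R_t$ symbol by symbol, padding each phase with blanks to a fixed length. This bounds $H(R_t)$ by the expression in the lemma. Finally, $R_t$ determines $G_t$. ∎

**Lemma 6.** For $0\le t<T$,

$$H(G_{t+1}\mid G_t)\le\ell_t-\ell_{t+1}-\theta_ty_{t+1}+C(\Delta+\log\Lambda).$$

*Proof.* Write $p=p^t$, $p'=p^{t+1}$, $d=p'-p$ and $z=z^t$. Choose $J$ by Lemma 4(ii). The vectors $w_j(v,p)$, $j\in J$, have length at most $2$ and span volume at least $e^{-\Delta}$. So their matrix has least singular value at least $\sigma_0=e^{-\Delta}(2\sqrt n)^{-n}$.

In addition to $G_t$, condition on $p'$, on $J$, and on the positions of these vectors within pieces of diameter $\sigma_0/(2n)$. The additional data have entropy at most $C(\Delta+\log\Lambda)$. Let $\mathcal F$ be a resulting class of bases, and let $w_j^0$ be the scaled rows of one of its members.

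In the coordinates $x=z+Q_zh$, define

$$F_j(h)=\min_{v\in\mathcal F}e^{p_j}s_{v,j}(z+Q_zh),\qquad\Psi(h)=\big((F_j(h))_{j\in J},\ \Pi h\big),$$

where Π is the projection onto the orthogonal complement of the $w_j^0$, $j\in J$. Each function $F_j(h)+(w_j^0)^*h$ has Lipschitz constant at most $\sigma_0/(2n)$. Consequently

$$|\Psi(h)-\Psi(h')|\ge\tfrac12\sigma_0|h-h'|. \tag{3.8}$$

Let $z'$ run through the distinct points $z(v,p')$, $v\in\mathcal F$. By Lemma 2, the sets $z'+\frac14M(z')$ are disjoint subsets of $L$. On each of them $g_{v,p'}\le3$ for the corresponding $v$. Hence on their union

$$0\le F_j\le3e^{-d_j}\quad(j\in J),\qquad|h|\le C,$$

the last inequality by (3.1). So Ψ maps the union into a set of volume at most $Ce^{-d(J)}$. By (3.8),

$$\sum_{z'}e^{\ell(z')-\ell(z)}\le Ce^{n\Delta-d(J)}\le Ce^{(n+1)\Delta-\theta_td(N)}.$$

Apply (3.6) with $\psi(z')=e^{\ell(z')-\ell(z)}$, and average over the classes. ∎

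**Lemma 7.** For $0\le t\le T$,

$$\log Z(q)\le H(G_t)+\ell_T-\ell_t+\sum_{\tau>t}y_\tau+\Delta+C.$$

*Proof.* Fix a value $(p,z)$ of $G_t$. For the bases with this value, the parallelotopes spanned by $w_1,\dots,w_n$ lie in the ball of radius $2n$. Their interiors are disjoint, because the cones of the bases have disjoint interiors. So $\sum_vD_ve^{p(N)+\ell(z)}\le C$, and (3.6) gives

$$H(v)\le H(G_t)-\mathbb E\,[\log D_v+p^t(N)]-\ell_t+C.$$

On the other hand, $K(v,q)\subset K(v,p^T)$. By (3.1),

$$\log Z(q)=H(v)+\mathbb E\log W(v,q)\le H(v)+\mathbb E\log D_v+q(N)+\ell_T+C.$$

Combine the two inequalities and use (3.3). ∎

**Theorem 1.** Let $L$ satisfy (2.1), let $\Lambda\ge2$, and let $q$ be an integer vector with $0\le q_j\le\Lambda$. Then

$$\log Z(q)\le\frac{n\Lambda\log m}{\Lambda+2\log m}+C\Lambda^{2/3}\log\Lambda,$$

where $C$ depends only on $n$.

*Proof.* Fix $t\in\{0,\dots,T\}$. Use Lemma 7 with $T$ in place of $t$, and estimate $H(G_T)$ by the chain rule and Lemma 6. This gives

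$$\log Z(q)\le H(G_t)+\ell_t-\ell_T-\sum_{\tau>t}\theta_{\tau-1}y_\tau+CT(\Delta+\log\Lambda).$$

Add the inequality of Lemma 7 for $t$. The terms $\ell_t$ and $\ell_T$ cancel. Divide by $2$ and apply Lemma 5. Replacing $\theta_{\tau-1}$ by $\theta_\tau$ costs at most $n\Lambda/T$. By the choice of $T$ and Δ, we obtain

$$\log Z(q)\le\sum_{\tau\le t}\theta_\tau\beta_\tau+\frac12\sum_{\tau>t}(1-\theta_\tau)y_\tau+C\Lambda^{2/3}\log\Lambda. \tag{3.9}$$

Let $0<\lambda<1$. Average (3.9) over a random $t$ with $\Pr(t\ge\tau)=\min\{1,\lambda^2/\theta_\tau\}$ for $\tau=1,\dots,T$. Such a distribution exists because $\theta_\tau$ is increasing.

The coefficient of $\beta_\tau$ is then at most $\lambda^2$. The coefficient of $y_\tau$ is at most $(1-\lambda)^2/2$, since

$$(1-\theta)(1-\lambda^2/\theta)=1+\lambda^2-\theta-\lambda^2/\theta\le(1-\lambda)^2.$$

Thus

$$\log Z(q)\le n\lambda^2\log m+\tfrac12n(1-\lambda)^2\Lambda+C\Lambda^{2/3}\log\Lambda.$$

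Take $\lambda=\Lambda/(\Lambda+2\log m)$. ∎

## 4. The number of steps

We now return to the procedure of Section 2.

**Theorem 2.** Assume (1.2) and (2.1), and let $m\le\delta^{-\mu}$. The procedure reaches $L_\nu=\emptyset$ and returns an ε optimal solution of (1.1). For every $\eta>0$,

$$\nu\le C(n,\eta)\,\delta^{-\frac{n\mu}{2\mu+1}-\eta}. \tag{4.1}$$

*Proof.* Suppose that ν steps have been carried out. For $l>k$, the point $x_l$ satisfies cut (2.4) of Step $k$, so $\rho(x_l,x_k)\ge1+\kappa/n$. Hence no two of the points $x_k$ are $(1+\kappa/(2n))$-close. Define

$$U_k=\Big\{\sum_{i\in B_k}\lambda_i\frac{a_i}{s_i(x_k)}\ \Big|\ 1\le\lambda_i\le2\Big\}.$$

This set has volume $\Phi_k=\Phi(x_k,B_k)$. With the $r_i$ taken at $x_k$, we have

$$u^*(x-x_k)=\sum_{i\in B_k}\lambda_i(1-r_i(x))\le2n\qquad(u\in U_k,\ x\in L). \tag{4.2}$$

Suppose that $u\in U_k\cap U_l$. Then (4.2) for $l$ gives

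$$\sum_{i\in B_k}\lambda_i(r_i(x_l)-1)=u^*(x_k-x_l)\le2n.$$

So $\sum_{i\in B_k}r_i(x_l)\le4n$, and (2.2) yields $\rho(x_l,x_k)\le1+10n$. The same holds with $k$ and $l$ interchanged. By Lemma 2, each $u$ lies in at most $C$ of the sets $U_k$.

Put

$$\chi_u(x)=\max_{x'\in L}u^*x'-u^*x,\qquad K(u)=\{x\in L\mid\chi_u(x)\le1\}.$$

For $u\in U_k$, (4.2) and (2.5) give $\chi_u\le2n+1$ on $S_k$. Contracting $S_k$ by the factor $2n+1$ towards a zero of $\chi_u$ in $L$ therefore moves it into $K(u)$. Since $\operatorname{vol}S_k=c/\Phi_k$, the integral of $\operatorname{vol}K(u)$ over $U_k$ is at least a positive constant. Thus

$$\nu\le C\int_{\bigcup U_k}\operatorname{vol}K(u)\,du. \tag{4.3}$$

Write $u\in U_k$ as $\sum_j\omega_ja_{v,j}$, with $v\in\mathcal V$ and $\omega_j\ge0$. Then $\chi_u=\sum_j\omega_js_{v,j}$. At $x_k$ this function is at most $2n$, while every slack is at least $\delta/(n+1)$. Hence $\omega_j\le e^\Lambda$, where

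$$\Lambda=\log\frac{2n(n+1)}\delta.$$

Let $q_j=\lfloor\log\max\{1,\omega_j\}\rfloor$. As all slacks are at most $1$ on $L$, we have $K(u)\subset K(v,q)$. The vectors $u$ belonging to a given pair $(v,q)$ fill a volume of at most $D_ve^{q(N)+n}$. So (4.3) gives

$$\nu\le C\sum_{q\in\{0,\dots,\lfloor\Lambda\rfloor\}^n}Z(q). \tag{4.4}$$

Since $\log m\le\mu\Lambda$, Theorem 1 yields

$$\nu\le\exp\Big(\frac{n\mu}{2\mu+1}\Lambda+C\Lambda^{2/3}\log\Lambda\Big).$$

This proves termination and (4.1). The point returned is ε optimal by Lemma 1. ∎

**Corollary.** Under (2.1) and $m\le\delta^{-\mu}$, for every $\eta>0$ there is a polytope $P$ with $(1-\delta)L\subset P\subset L$ and at most $C(n,\eta)\,\delta^{-n\mu/(2\mu+1)-\eta}$ vertices.

*Proof.* Take the convex hull of the simplices $S_k$. ∎

*Remarks*

1. We have $Z(q)\le|\mathcal V|=O(m^{\lfloor n/2\rfloor})$ by [6]. So (4.4) also gives $\nu=O(m^{\lfloor n/2\rfloor}\log^n(1/\delta))$. The number of steps never exceeds the worst case bound for full description by more than a logarithmic power.

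2. The point returned is a convex combination of at most $n+1$ extreme points, and one of them has at least the same value. This extreme point is exactly optimal if ε is smaller than the gap between the optimal value and the value of every nonoptimal extreme point. Unlike Theorem 1 of [1], our theorem gives exactness only under such a condition.

3. After each step we may add any further cuts that exclude no point better than the best feasible point found, for instance those of [1] or [2]. The proof of (4.1) is unaffected, since it needs only that later points lie in $L_0$ and satisfy the earlier cuts (2.4).

## 5. A lower bound for arbitrary methods

Here a method may be randomized. It knows $L$ and δ, and it may ask for the value and a subgradient of $f$ at any point of $E^n$.

**Theorem 3.** Let $n_1,\dots,n_k\ge2$ be integers with $\sum n_i\le n$, and let $m$ and $1/\delta$ be sufficiently large in terms of $n$. There is a polytope $L$ with at most $m$ constraints, satisfying (2.1), with the following property. Suppose that a method finds a $\frac12$ optimal point with probability at least $2/3$ for every convex $f$ on $E^n$ that satisfies (1.2) with $\varepsilon=\frac12$. Then in the worst case it needs at least

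$$c\prod_{i=1}^k\min\{m,\delta^{-(n_i-1)/2}\}$$

evaluations.

*Proof.* Put $\alpha_i=C_2\max\{\delta^{1/2},m^{-1/(n_i-1)}\}$, where $C_2\ge2\sqrt n$ is a large constant. We may assume that $\alpha_i\le1$.

Choose a maximal $\alpha_i$-separated set of unit vectors $u$ in $E^{n_i}$, and let $P_i$ be given by the inequalities $u^*x_i\le1$. For large $C_2$ there are at most $m/(2n)$ of them. The polytope $P_i$ contains the unit ball. It lies in the ball of radius $(1-\alpha_i^2/2)^{-1}\le1+\alpha_i^2$.

Let $L$ be the product of the $P_i$ and of intervals $[-1,1]$ in the remaining coordinates. It has at most $m$ constraints and satisfies (2.1) after the rows are scaled.

In each $E^{n_i}$, choose at least $c\,\alpha_i^{-(n_i-1)}$ unit vectors with mutual distances greater than $2\sqrt{4n+2}\,\alpha_i$. Let $X$ be the set of all tuples $w=(w_1,\dots,w_k)$ of these vectors. Define

$$Y(x)=\sum_i\frac{|x_i|^2-1}{2\alpha_i^2},\qquad f_0=\max\{0,Y-2n\},$$

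$$l_w(x)=1+\sum_i\frac{w_i^*x_i-1}{\alpha_i^2}=1+Y(x)-\sum_i\frac{|x_i-w_i|^2}{2\alpha_i^2},\qquad f_w=\max\{f_0,l_w\}.$$

These functions are convex. On $L$ we have $f_0=0$ and

$$l_w(x)-l_w((1-\delta)x)\le2\delta\sum_i\alpha_i^{-2}\le\tfrac12.$$

So every $f_w$ satisfies (1.2). Also $\max_Lf_w\ge1$.

If $l_w(x)\ge f_0(x)$, then $|x_i-w_i|\le\sqrt{4n+2}\,\alpha_i$ for all $i$. Hence the closed regions $\{l_w\ge f_0\}$, $w\in X$, are pairwise disjoint. Outside its region $f_w$ equals $f_0$, and all its $\frac12$ optimal points lie inside the region.

Fix the random choices of a method that makes at most $R$ evaluations, and run it on $f_0$. Its evaluation points and its output meet at most $R+1$ regions. For every other $w$, the run on $f_w$ is identical and fails. Averaging over $w$ and the random choices gives $(R+1)/|X|\ge2/3$. ∎

**Corollary.** Let $d=2\mu+1$ be an integer with $2\le d\le n$, and let $m=\lfloor\delta^{-\mu}\rfloor$. As $\delta\to0$, the worst case number of evaluations needed for an ε optimal solution under (1.2) lies between

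$$c\,\delta^{-(n-\lceil n/d\rceil)/2}\qquad\text{and}\qquad\delta^{-(n-n/d)/2-o(1)}.$$

If $d$ divides $n$, the procedure of Section 2 has the optimal exponent.

*Proof.* For the lower bound, split $n$ into $\lceil n/d\rceil$ parts of size at most $d$, discard those of size $1$, and apply Theorem 3 after scaling $f$. The upper bound is Theorem 2. ∎

We do not determine the optimal exponent for all pairs $(n,\mu)$. Nor do we know whether the factor $\delta^{-\eta}$ in (4.1) can be removed.

## 6. Computational considerations

The procedure needs only row exchanges, linear programs and function values. The normalization (2.1) takes $m+1$ linear programs: one for each $\max_L s_i$, and one to maximize the smallest scaled slack. Step $k$ solves $O(\log(1/\delta))$ linear programs in $n$ variables, each with at most $m+k+1$ constraints. No list of extreme points is formed, and the net and phases of Section 3 are never computed.

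Our optimality statements concern the number of function values, not the number of arithmetic operations. The constants grow rapidly with $n$, and we have made no numerical experiments.
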